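# Instability of Low-Rank Implicit Regularization in Deep Matrix Factorization under Time-Dependent Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-rank intervals of deep matrix factorization survive any small fixed symmetric perturbation of the target. We ask whether they survive a small perturbation that changes during training. For gradient flow with $N$ factors initialized at $\alpha I$, the answer depends on the depth. For $N=2$, the admissible perturbation size is independent of $\alpha$. For $N\ge3$, it is of exact order $\alpha^{(N-2)/2}$: below this scale all intervals persist, and at this scale the eigenvalues after the first can be made to emerge in any prescribed order. The instability does not require an adversary. Under bounded random noise that is redrawn at regular times, we determine the limiting endpoints of the intervals as $\alpha\to0$. They involve the mean of the unlearned eigenvalues, and in general they do not approach the noiseless endpoints as the noise level vanishes. Both effects come from a geometric phase through which the learned eigenvectors rotate the unlearned ones.

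## 1. Introduction

Low-rank approximations can arise from optimization alone. When a product of square matrices is fitted to a target $\widehat W$ from a small initialization, the spectral components of the target appear one at a time [1, 3, 4, 5]. Chou, Gieshoff, Maly and Rauhut [6] located the *low-rank intervals*, during which the product resembles the best rank-$L$ approximation $\widehat W_L$. Wang and Chou [7] showed that these intervals are stable when the target is replaced by $\widehat W+E$ with $E$ small and symmetric.

In [7], the matrix $E$ is drawn once. The iterates then commute with the perturbed target, and Weyl's inequality reduces the problem to scalar dynamics. If the target is measured again during training, this reduction is lost. Weyl's inequality still holds at every instant, so one might expect the same conclusions, and one might expect independent errors to average out. We therefore ask:

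> *Do the low-rank intervals persist under a perturbation that is uniformly small but varies in time?*

### 1.1 Main Contributions

We study gradient flow with a positive semidefinite target whose positive eigenvalues are $\lambda_1>\lambda_2>\cdots$. For depth $N\ge3$, set $T=\alpha^{-(N-2)}/(N-2)$. To leading order, the noiseless rank-$L$ interval is $[T/\lambda_L,T/\lambda_{L+1}]$.

*Stability at depth two.* For $N=2$, all intervals persist under time-dependent perturbations of a size independent of $\alpha$ (Theorem 4.1).

*A sharp stability radius at larger depth.* For $N\ge3$, all intervals persist if $\sup_t\|E(t)\|\le c\alpha^{(N-2)/2}$ (Theorem 4.2). A smooth perturbation of size $C\alpha^{(N-2)/2}$ can impose any order of learning on $\lambda_2,\lambda_3,\dots$. In particular, it can keep the whole trajectory away from every $\widehat W_L$ with $2\le L<\operatorname{rank}\widehat W$ (Theorem 4.4).

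*New intervals under resampled noise.* Let $N\ge3$, and let bounded centered noise be redrawn at regular times. As $\alpha\to0$ and then the noise level tends to zero, the length of the rank-$L$ interval, divided by $T$, tends to
$$
\frac{\lambda_L-\lambda_{L+1}}{\lambda_1\bar\lambda_L}\quad\text{instead of}\quad\frac{\lambda_L-\lambda_{L+1}}{\lambda_L\lambda_{L+1}},\qquad\text{where }\ \bar\lambda_L=\frac1{n-L}\sum_{j>L}\lambda_j
$$
(Theorem 5.3). For a target of fixed rank, this is a slowdown proportional to the dimension $n$.

The mechanism is as follows. A perturbation of size $\epsilon$ moves a learned eigenvector around loops of area about $\epsilon^2$. The unlearned eigenvectors are parallel transported, so each loop rotates them by the enclosed area. At depth $N\ge3$, the target realigns them only at rate $1/T$. The rotation dominates once $\epsilon^2T$ is large.

### 1.2 Related Work

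*Incremental learning.* The closest results are those of [6, 7], which treat gradient descent with a fixed target. We use the conservation law of [2], the singular value and singular vector equations of [3], and the equation for $W^{2/N}$ from [5]. At depth two, analyses of matrix sensing [8, 9] control a measurement error that varies along the trajectory. Theorem 4.1 is in their spirit and serves as our point of comparison.

*Disturbances and noise.* De Oliveira, Siami and Sontag [10] prove robustness to bounded disturbances for two-layer linear networks with scalar input and output. Corlouer et al. [11] find that stochastic gradient noise preserves stagewise learning, assuming that the weights remain aligned with the target. That assumption excludes the effect studied here. Stochastic gradients can also suppress modes through a noise-induced drift [12, 13]. Our flow has no such term and remains exactly balanced. Noise-driven rotation of representations after training is studied in [14]. To our knowledge, neither the stability radius nor the endpoints above have appeared before.

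*Geometric phases.* Parallel transport of eigenspaces and its holonomy are classical [15, 16, 17]. That noncommuting gradient fields make factorized models path dependent was observed in [18, 19]. Our alignment functional is modeled on Brockett's [20], and the ergodic argument uses standard ideas for equicontinuous Markov chains [21, 22].

### 1.3 Organization

Section 2 sets up the model, and Section 3 derives the spectral dynamics. Section 4 determines the stability radius. Section 5 treats resampled noise. Section 6 gives an example, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Deep Matrix Factorization

After an orthogonal change of basis, let
$$
\widehat W=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \lambda_1>\dots>\lambda_R>0,\qquad\lambda_j=0\ \text{ for }j>R,
$$
where $2\le R\le n$. Put $\gamma=\min_{k\le R}(\lambda_k-\lambda_{k+1})$. Let $\widehat\Pi_L$ be the projection onto the first $L$ coordinates, so that $\widehat W_L=\widehat\Pi_L\widehat W$.

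The perturbed target is $M(t)=\widehat W+E(t)$, where $E$ is symmetric and piecewise continuous, with $\|E(t)\|\le\epsilon$ in spectral norm. With $W=W_N\cdots W_1$, we consider
$$
\dot W_j=-\nabla_{W_j}\tfrac12\|W-M(t)\|_F^2,\qquad W_j(0)=\alpha I. \tag{2.1}
$$

The constants $c,C>0$ depend only on $N$ and $\widehat W$ and may change from line to line. **We always assume that $\epsilon$ and $\alpha$ are below a sufficiently small such constant.**

*Remark.* Gradient descent with step size $\eta$ is the Euler scheme for (2.1). Our results therefore describe it, on the relevant bounded time intervals, when $\eta$ is small enough in terms of $\alpha$. We make no claim for fixed $\eta$ as $\alpha\to0$.

### 2.2 Prior Results on Low-Rank Intervals

If $E$ is constant, each eigenvalue $\widetilde\lambda$ of $M$ drives a scalar equation $\dot d=d^{N-1}(\widetilde\lambda-d^N)$ [6]. To leading order, a positive eigenvalue is learned at time $\ln(1/\alpha)/\widetilde\lambda$ if $N=2$, and at time $T/\widetilde\lambda$ if $N\ge3$.

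For the effective rank $r(W)=\|W\|_*/\|W\|$, [7, Theorem 5.1] shows that a fixed perturbation contributes an additional error of at most $2L\|E\|/\lambda_1$ on the perturbed interval. For $N=2$, [7, Theorem 5.2] bounds the shift of the endpoints. We will bound $\|W-\widehat W_L\|$, which controls the effective rank through
$$
|r(W)-r(\widehat W_L)|\le 2n\|W-\widehat W_L\|/\lambda_1 .
$$

## 3. Spectral Dynamics under Time-Dependent Perturbations

### 3.1 Eigenvalues and Clocks

We write $s_1\ge\dots\ge s_n$ for the eigenvalues of $W$, $u_i$ for orthonormal eigenvectors, and $p_i=s_i^{2/N}$. **Matrix subscripts refer to this moving basis:** $B_{ij}=u_i^\top Bu_j$. The $L$-th learning time is $\tau_L=\inf\{t:s_L(t)\ge\lambda_R/2\}$.

**Lemma 3.1.** *The flow exists for all $t\ge0$, and $0\prec W\preceq2\lambda_1I$. The matrix $P=W^{2/N}$ satisfies*
$$
\dot P=MW+WM-2W^2,\qquad \dot p_i=2s_i(M_{ii}-s_i). \tag{3.1}
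$$
*The second identity holds almost everywhere, with a suitable choice of basis at multiple eigenvalues.*

*Proof.* The map $W_j\mapsto W_{N+1-j}^\top$ preserves (2.1), so $W$ is symmetric. The differences $W_{j+1}^\top W_{j+1}-W_jW_j^\top$ are conserved and hence vanish. This gives $W^2=(W_NW_N^\top)^N$.

As long as $W$ is invertible, it is positive definite and $P=W_NW_N^\top$. Since $\dot W_NW_N^\top=(M-W)W$, we obtain (3.1). It implies $s_1\le2\lambda_1$ and $\dot p_n\ge-Cp_n$, so the solution neither blows up nor becomes singular. ∎

For $s_i\ne s_j$, let $g_{ij}=(s_i+s_j)/(p_i-p_j)$. First-order perturbation theory gives $u_j^\top\dot u_i=g_{ij}M_{ij}$ at simple eigenvalues. Whenever $s_k>s_{k+1}$, the projection $\Pi_k=\sum_{i\le k}u_iu_i^\top$ satisfies
$$
\dot\Pi_k=\sum_{i\le k<j}g_{ij}M_{ij}\,(u_iu_j^\top+u_ju_i^\top). \tag{3.2}
$$

For the rest of this section, let $N\ge3$ and $q=N-2$. Define $X=P^{-q/2}/q$. We call its eigenvalues $x_1\le\dots\le x_n$ the *clocks*. Then $s_i=h(x_i)$, where $h(x)=(qx)^{-N/q}$, and
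$$
x_i(0)=T,\qquad\dot x_i=h(x_i)-M_{ii},\qquad|\dot x_i|\le3\lambda_1,\qquad x_i\ge c. \tag{3.3}
$$
A mode is learned when its clock has run down from $T$ to order one.

If $y=x_j/x_i>1$, then
$$
x_ig_{ij}=\frac{1+y^{-N/q}}{q(1-y^{-2/q})}.
$$
This function has a simple pole of residue one at $y=1$ and decreases to $1/q$. Hence
$$
g_{ij}\ge\frac1{qx_i},\qquad\Big|g_{ij}-\frac1{x_j-x_i}\Big|\le\frac C{x_i}\qquad(x_i<x_j). \tag{3.4}
$$

We also use (3.1) for singular $P\succeq0$, with $W=P^{N/2}$. Its right side is locally Lipschitz and equals $BP+PB^\top$ with $B=(M-W)P^{q/2}$. It therefore preserves semidefiniteness and rank.

### 3.2 The Learned Modes

Define the misalignment $\delta_k=\sum_{i\le k}(\lambda_i-\widehat W_{ii})$, with $\delta_0=\delta_n=0$. Ky Fan's maximum principle gives $\delta_k\ge0$ and
$$
|M_{kk}-\lambda_k|\le\epsilon+\max(\delta_{k-1},\delta_k),\qquad M_{jj}\le\lambda_{k+1}+\delta_k+\epsilon\quad(j>k). \tag{3.5}
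$$

**Lemma 3.2.** *Let $k\le\min(R,n-1)$ and $s_k>s_{k+1}$. Then $c\|\Pi_k-\widehat\Pi_k\|^2\le\delta_k\le C\|\Pi_k-\widehat\Pi_k\|^2$, and*
$$
\dot\delta_k\le\sum_{i\le k<j}g_{ij}\big(E_{ij}^2-\widehat W_{ij}^2\big).
$$
*If $\delta_k\le\gamma/2$, then $\sum_{i\le k<j}\widehat W_{ij}^2\ge c\delta_k$.*

*Proof.* Let $\phi_l$ be the principal angles between the ranges of $\Pi_k$ and $\widehat\Pi_k$. Put $\omega=\sum_l\sin^2\phi_l=\frac12\|\Pi_k-\widehat\Pi_k\|_F^2$. Expanding $\delta_k=\operatorname{tr}((\widehat\Pi_k-\Pi_k)\widehat W)$ in the standard basis gives $\gamma\omega\le\delta_k\le\lambda_1\omega$.

By (3.2), $\dot\delta_k=-2\sum_{i\le k<j} g_{ij}\widehat W_{ij}(\widehat W_{ij}+E_{ij})$. The differential inequality follows from $-2ab\le a^2+b^2$. Finally,
$$
\sum_{i\le k<j}\widehat W_{ij}^2=\tfrac12\|[\Pi_k,\widehat W]\|_F^2\ge\gamma^2\|\widehat\Pi_k\Pi_k(I-\widehat\Pi_k)\|_F^2=\gamma^2\sum_l\sin^2\phi_l\cos^2\phi_l .
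$$
If $\delta_k\le\gamma/2$, then $\omega\le1/2$, and the right side is at least $\gamma^2\omega/2$. ∎

Fix a small constant $\kappa\le\gamma/12$, to be specified in Lemma 5.1 in terms of $N$ and $\widehat W$. For $L\le R$, define the compact set
$$
\mathcal T_L=\{P\succeq0:\ \delta_k\le\kappa\ \text{ and }\ |s_k-\lambda_k|\le3\kappa\ \text{ for }k\le L,\quad s_{L+1}\le\lambda_{L+1}+3\kappa\}.
$$
Here and below, conditions involving an index larger than $n$ are omitted. Note that $\mathcal T_{L+1}\subset\mathcal T_L$.

**Lemma 3.3.** *The set $\mathcal T_L$ is forward invariant. If $P(t_0)\in\mathcal T_L$, then for $t\ge t_0$ and $k\le L$,*
$$
\sqrt{\delta_k}+|s_k-\lambda_k|\le C\big(\epsilon+e^{-c(t-t_0)}\big),\qquad
\|W-\widehat W_L\|\le C\big(\epsilon+e^{-c(t-t_0)}\big)+s_{L+1}.
$$

*Proof.* Near $\mathcal T_L$, we have $c\le g_{ij}\le C$ whenever $i\le k<j$ and $k\le L$. Lemma 3.2 gives $\dot\delta_k\le-c\delta_k+C\epsilon^2$.

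By (3.5), $|M_{kk}-\lambda_k|\le2\kappa$ and $M_{L+1,L+1}\le\lambda_{L+1}+2\kappa$. In view of (3.1), the flow points strictly inward at each defining inequality of $\mathcal T_L$. Grönwall's inequality now bounds $\delta_k$, and then, through (3.1) and (3.5), it bounds $|s_k-\lambda_k|$. The last estimate follows from $u_ku_k^\top=\Pi_k-\Pi_{k-1}$ and Lemma 3.2. ∎

### 3.3 The Unlearned Modes

Suppose $s_L>s_{L+1}$, and let $Q=I-\Pi_L$. A *parallel frame* is an $n\times(n-L)$ matrix $F(t)$ whose columns form an orthonormal basis of $\operatorname{ran}Q$ and which solves Kato's equation $\dot F=[\dot Q,Q]F$. In particular, $Q\dot F=0$. For $L=0$ we take $F=I$.

The next lemma says that large clocks integrate the target as seen in this frame. It needs no gaps among the unlearned modes.

**Lemma 3.4.** *Let $H,K\ge1$. Suppose that a parallel frame is defined and $x_{L+1}\ge K$ on $[t_0,t_0+H]$. Put $Z=F^\top XF$. There is an orthogonal matrix $O$ with $\|O-I\|\le CH/K$ such that*
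$$
\Big\|O^\top Z(t_0+H)O-Z(t_0)+\int_{t_0}^{t_0+H}F^\top MF\,dt\Big\|\le\frac{CH^2}K .
$$

*Proof.* The Daleckii–Krein formula for the derivative of a matrix function gives
$$
(\dot X)_{ij}=-(x_j-x_i)g_{ij}M_{ij}\ \text{ if }x_i\ne x_j,\qquad(\dot X)_{ij}=(W-M)_{ij}\ \text{ if }x_i=x_j.
$$
Define an antisymmetric matrix $\Gamma$ by
$$
\Gamma_{ij}=\Big(\frac1{x_j-x_i}-g_{ij}\Big)M_{ij}\qquad(i,j>L,\ x_i\ne x_j),
$$
with all other entries zero. Then $Q\dot XQ=Q(W-M)Q+[\Gamma,X]$, and $\|\Gamma\|\le C/K$ by (3.4).

Since $Q\dot F=0$, we have $\dot Z=F^\top\dot XF$. Let $\dot O=F^\top\Gamma F\,O$ with $O(t_0)=I$. Then
$$
\frac d{dt}(O^\top ZO)=O^\top F^\top(W-M)FO .
$$
Integrate, using $\|O-I\|\le CH/K$ and $\|F^\top WF\|\le h(K)\le C/K$. ∎

## 4. The Stability Radius of Implicit Regularization

### 4.1 Depth Two

**Theorem 4.1.** *Let $N=2$, $1\le L<R$ and $m\ge1$. Then $\|W(t)-\widehat W_L\|\le C(\epsilon+e^{-cm})$ whenever*
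$$
\frac{\ln(1/\alpha)}{\lambda_L-\epsilon}+m\le t\le\frac{\ln(1/\alpha)}{\lambda_{L+1}+\epsilon}-m .
$$

*Proof.* We may assume that $\epsilon+e^{-cm}$ is small, since $W$ is bounded. Let $\dot\Phi=M\Phi$ with $\Phi(0)=I$, and let $v=\Phi v_0$. By (3.1),
$$
\frac d{dt}\,v^\top W^{-1}v=2|v|^2. \tag{4.1}
$$
In particular, $W\preceq\alpha^2\Phi\Phi^\top$. Put $J=2\widehat\Pi_L-I$. For $a\in[\lambda_{L+1}+\epsilon,\lambda_L-\epsilon]$ we have $J(\widehat W-aI)\succeq\epsilon I$, and therefore
$$
v^\top Jv\ge e^{2at}v_0^\top Jv_0 . \tag{4.2}
$$

**Small eigenvalues.** Apply (4.2) on the $(n-L)$-dimensional space of those $v_0$ with $\widehat\Pi_Lv(t)=0$. On it, $|v(t)|\le e^{(\lambda_{L+1}+\epsilon)t}|v_0|$. Hence $s_{L+1}\le\alpha^2e^{2(\lambda_{L+1}+\epsilon)t}\le e^{-cm}$.

**Lower bound.** Let $v_0\in\operatorname{ran}\widehat\Pi_L$. By (4.2), $|v|\ge e^{(\lambda_L-\epsilon)t}|v_0|$, and the ratio $\omega=|(I-\widehat\Pi_L)v|/|\widehat\Pi_Lv|$ stays below one. It obeys $\dot\omega\le-\gamma\omega+3\epsilon$, so $\omega\le C\epsilon$.

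It follows that $\frac d{dt}|v|\ge c|v|$. By (4.1), also $\frac d{dt}v^\top(W^{-1}-\widehat W_L^{\dagger})v=O(\epsilon)|v|^2$, where $\dagger$ denotes the pseudoinverse. Integration gives
$$
|v^\top(W^{-1}-\widehat W_L^{\dagger})v|\le C\big(\epsilon+\alpha^{-2}e^{-2(\lambda_L-\epsilon)t}\big)|v|^2 .
$$
Choose an orthonormal basis $V$ of $\operatorname{ran}(\Phi\widehat\Pi_L)$ within $C\epsilon$ of $(e_1,\dots,e_L)$. Throughout $[t-m/2,t]$,
$$
W\succeq V(V^\top W^{-1}V)^{-1}V^\top\succeq\widehat W_L-\xi I,\qquad\xi=C(\epsilon+e^{-cm}).
$$

**Upper bound.** On this time interval, $D=\sum_{i\le L}(s_i-\lambda_i+\xi)$ has nonnegative terms. By (3.1) and von Neumann's trace inequality,
$$
\dot D\le2\sum_{i\le L}s_i(\lambda_i+\epsilon-s_i)\le C\xi-cD.
$$
Thus at time $t$, the positive semidefinite matrix $W-\widehat W_L+\xi I$ has trace at most $C(\epsilon+e^{-cm})$. ∎

### 4.2 Persistence below the Radius

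**Theorem 4.2.** *Let $N\ge3$ and $\rho:=\epsilon+\epsilon^2T\le c$. Then $|\tau_L-T/\lambda_L|\le C(\rho T+1)$ for $L\le R$. For $1\le L<R$ and $m\ge1$, we have $\|W(t)-\widehat W_L\|\le C(\epsilon+1/m)$ whenever*
$$
\frac T{\lambda_L}+C\rho T+m\le t\le\frac T{\lambda_{L+1}}-C\rho T-m .
$$

*Proof.* **Initial alignment.** Lemma 3.4 with $L=0$ and $H=1$ gives $TI-X(1)=\widehat W+O(\epsilon+1/T)$. For $k\le\min(R,n-1)$, the Weyl and Davis–Kahan inequalities yield
$$
x_{k+1}(1)-x_k(1)\ge\gamma/2,\qquad\delta_k(1)\le C(\epsilon^2+T^{-2}).
$$

**Propagation.** Choose a constant $d\le\gamma/4$ so small that $x_{k+1}-x_k\le2d$ implies $s_k-s_{k+1}\le\gamma/4$. This is possible because $h$ is Lipschitz on $[c,\infty)$. Consider the maximal initial subinterval of $[1,2T/\lambda_R]$ on which $x_{k+1}-x_k\ge d$ and $\delta_k\le\kappa$ for all such $k$.

There, (3.4) gives $g_{ij}\le C$ for $i\le k<j$. So $\dot\delta_k\le C\epsilon^2$ by Lemma 3.2, and
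$$
\delta_k\le C(\rho+T^{-2})<\kappa.
$$
Also $M_{kk}-M_{k+1,k+1}\ge\gamma/2$ by (3.5). Hence $x_{k+1}-x_k$ increases whenever it is at most $2d$. Neither constraint can become tight, so the subinterval is all of $[1,2T/\lambda_R]$.

**Scalar comparison.** By (3.3) and (3.5), each $x_k$ with $k\le R$ lies between the solutions of
$$
\dot z=h(z)-\mu,\qquad z(1)=x_k(1),\qquad\mu=\lambda_k\pm C(\rho+T^{-2}).
$$
These satisfy $z\ge T-\mu t-C$ and $h(z)<\mu$. Since $h$ is integrable at infinity, separation of variables shows that $h(z)\ge\mu-\kappa$ after time $T/\mu+C$.

This proves the estimate for $\tau_L$. For $L<R$, it also shows that $P\in\mathcal T_L$ by time $T/\lambda_L+C(\rho T+1)$. On the stated interval, $x_{L+1}\ge cm-C$, so $s_{L+1}\le C/m$. Lemma 3.3 completes the proof, the case of bounded $m$ being trivial. ∎

### 4.3 Reordering at the Radius

We now show that the condition on $\epsilon^2T$ cannot be removed. When $W$ is diagonal, write $X^{(l)}=e_l^\top Xe_l$ for the clock carried by coordinate $l$. Moving the first eigenvector in small circles exchanges two such clocks.

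**Lemma 4.3.** *Fix $a>0$ and $0<\zeta\le a/(12\lambda_1)$, and let $T$ be large. Suppose that $W(t_0)$ is diagonal with first entry in $[\lambda_1/2,\lambda_1]$. Suppose also that $X^{(i)}\ge aT$ and $X^{(j)}-X^{(i)}\ge aT$.*

*Then there is a smooth $E$, supported in $[t_0,t_0+\zeta T]$ and acting only on $\operatorname{span}(e_1,e_i,e_j)$, with the following properties.*

1. *$\|E\|\le C_{a,\zeta}T^{-1/2}$.*
2. *$W(t_0+\zeta T)$ is diagonal, and $X^{(i)},X^{(j)}$ have been exchanged up to errors of at most $3\lambda_1\zeta T$.*
3. *If the first entry of $W(t_0)$ is $\lambda_1-o(1)$, then this $3\times3$ block of $W$ equals $\lambda_1e_1e_1^\top+o(1)$ throughout.*

*Proof.* The block decouples from the other coordinates. We work within it and number its eigenvalues $1,2,3$.

**Steering the first eigenvector.** Fix a nonzero smooth function $0\le\chi\le1$ supported in $(0,1)$. For small $\beta\ge0$, put $\vartheta(t)=\beta\chi((t-t_0)/(\zeta T))$ and
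$$
v=\cos\vartheta\,e_1+\sin\vartheta\,(\cos t\,e_i+\sin t\,e_j),\qquad\Omega=\dot vv^\top-v\dot v^\top .
$$
Solve (3.1) with the feedback $E=zu_1^\top+u_1z^\top$, where
$$
z=(p_1I-P)(s_1I+W)^{-1}\Omega u_1-(I-u_1u_1^\top)\widehat Wu_1 .
$$
This feedback is smooth while $s_1$ is simple. We have $z\perp u_1$ and $g_{1l}M_{1l}=u_l^\top\Omega u_1$ for $l=2,3$. Thus $\dot u_1=\Omega u_1$, and so $u_1=v$.

Consequently $M_{11}=v^\top\widehat Wv\in[\lambda_1(1-\beta^2),\lambda_1]$. This keeps $s_1$ between $\min\{s_1(t_0),\lambda_1(1-\beta^2)\}$ and $\lambda_1$, and hence $\|E\|\le C\beta$. By (3.3), both $x_2$ and $x_3-x_2$ stay above $aT/2$. The solution therefore exists on the whole interval. Along it, $E$ is a smooth function of time that vanishes near the endpoints.

**The geometric phase.** Let
$$
f=-\sin\vartheta\,e_1+\cos\vartheta\,(\cos t\,e_i+\sin t\,e_j),\qquad f_\perp=-\sin t\,e_i+\cos t\,e_j .
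$$
These vectors form an orthonormal basis of $v^\perp$, and $f_\perp^\top\dot f=\cos\vartheta$. Write
$$
u_2=\cos(\psi-t)f+\sin(\psi-t)f_\perp,\qquad u_3=-\sin(\psi-t)f+\cos(\psi-t)f_\perp,
$$
with $\psi(t_0)=0$. When $\vartheta=0$, this reads $u_2=\cos\psi\,e_i+\sin\psi\,e_j$. The equation $u_3^\top\dot u_2=g_{23}M_{23}$ and (3.4) give
$$
\dot\psi=1-\cos\vartheta+O\big(1/(aT)\big).
$$
Hence $\psi(t_0+\zeta T)\ge c\beta^2\zeta T-C\zeta/a$.

This final angle is continuous in $\beta$ and vanishes at $\beta=0$. It therefore equals $\pi/2$ for some $\beta\le C_{a,\zeta}T^{-1/2}$. For that $\beta$, the final eigenvectors are $e_1,e_j,-e_i$. The remaining claims follow from (3.3) and the bounds on $s_1$. ∎

**Theorem 4.4.** *Let $N\ge3$, and let $\sigma$ be a permutation of $[R]=\{1,\dots,R\}$ with $\sigma(1)=1$. Put*
$$
\widehat W^\sigma_L=\sum_{k\le L}\lambda_{\sigma(k)}e_{\sigma(k)}e_{\sigma(k)}^\top.
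$$
*For every small $\alpha$, there is a smooth, compactly supported, symmetric $E$ with $\sup_t\|E(t)\|\le C\alpha^{(N-2)/2}$ for which the following holds.*

*Up to an error that is $o(1)$ as $\alpha\to0$, uniformly in time, $W(t)$ traverses the polygonal path through $0,\widehat W_1^\sigma,\dots,\widehat W_R^\sigma$. It rests at each vertex for a time at least $cT$. In particular,*
$$
\inf_{t\ge0}\|W(t)-\widehat W_L\|\ge\lambda_R/2\qquad\text{whenever }\sigma([L])\ne[L].
$$

*Proof.* Coordinates beyond $R$ are never perturbed, and their entries stay at most $\alpha^N$. Say that the flow is in *state $(L,a)$* if:

- $W$ is diagonal, and its entries in positions $\sigma(1),\dots,\sigma(L)$ are within $o(1)$ of their targets;
- the remaining indices $i_1<i_2<\cdots$ of $[R]$ satisfy $X^{(i_1)}\ge aT$ and $X^{(i_{l+1})}-X^{(i_l)}\ge aT$.

By (3.3), the unperturbed flow is in a state $(1,a)$ at time $\frac T2(\lambda_1^{-1}+\lambda_2^{-1})$, for some constant $a>0$. From a state $(L,a)$ with $L<R$, choose constants $\zeta\ll a'\ll a$ and proceed in three steps.

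1. Keep $E=0$ until $X^{(i_1)}=a'T$. This takes time at least $cT$. The gaps only grow, since each large clock $X^{(i)}$ runs down at speed $\lambda_i-o(1)$.
2. Apply Lemma 4.3 at most $R$ times, with parameters $a'/2$ and $\zeta$. Use the exchanges to move the smallest of these clocks to coordinate $\sigma(L+1)$ and to arrange the others in increasing order.
3. Keep $E=0$ for time $3a'T/\lambda_R$. Coordinate $\sigma(L+1)$ is learned during this step.

During steps 2 and 3, apart from being exchanged, the other clocks change by at most $3\lambda_1(R\zeta+3a'/\lambda_R)T\le aT/4$. The flow thus reaches state $(L+1,a/2)$. Induction gives the path, and we set $E=0$ afterwards.

If $\sigma([L])\ne[L]$, then some index $j>L$ is learned before some index $i\le L$. At every point of the polygonal path, either the $i$-th diagonal entry is $0$ or the $j$-th is $\lambda_j$. The path is therefore at distance at least $\lambda_R$ from $\widehat W_L$. ∎

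The order $1,R,R-1,\dots,2$ removes all intervals with $2\le L<R$ at once. Together, Theorems 4.2 and 4.4 show that the stability radius of each of these intervals is of exact order $\alpha^{(N-2)/2}$.

## 5. Low-Rank Intervals under Resampled Noise

### 5.1 Noise Model

Let $N\ge3$ and fix any $\Delta>0$. On each interval $[k\Delta,(k+1)\Delta)$, let $E(t)$ be an independent draw from a law $\nu$ on symmetric matrices. We call the multiples of $\Delta$ *grid times*. We assume that:

- $\nu$ has mean zero and is supported in $\{\|E\|\le\epsilon\}$;
- the support of $\nu$ contains a neighborhood of $0$.

The Gaussian matrix of [7], with any positive variance and conditioned on $\|E\|\le\epsilon$, is an example. Both $\nu$ and $\Delta$ remain fixed as $\alpha\to0$.

### 5.2 Averaging of the Unlearned Spectrum

**Lemma 5.1.** *Let $1\le L<R$. There is a number $b_L$, depending on $N,\widehat W,\nu,\Delta$, such that $|b_L-\bar\lambda_L|\le C\epsilon$ and*
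$$
\mathbb E\Big\|\frac1H\int_0^HF^\top MF\,dt-b_LI\Big\|\longrightarrow0\qquad(H\to\infty).
$$
*The convergence is uniform over solutions of (3.1) that start in $\mathcal T_L$ with rank exactly $L$, and over parallel frames $F$ of their kernels.*

*Proof.* **Contraction.** Near $P_*=\widehat W_L^{2/N}$, the symmetric matrices of rank $L$ form a manifold with coordinates $y_{kl}=e_k^\top(P-P_*)e_l$, where $k\le L$ and $k\le l$. Equation (3.1) is smooth in $(y,E)$ there. Its linearization in $y$ at $(0,0)$ is diagonal, with entries
$$
-(\lambda_k+\lambda_l)\frac{\lambda_k-\lambda_l}{\lambda_k^{2/N}-\lambda_l^{2/N}}\quad(l\le L),\qquad-(\lambda_k-\lambda_l)\lambda_k^{1-2/N}\quad(l>L).
$$
The quotient is read as a limit when $k=l$. All these entries are negative.

We now fix $\kappa$ so that, for each $L$, the rank-$L$ part of $\mathcal T_L$ lies in a coordinate ball on which the symmetrized Jacobian is at most $-cI$ for all small $E$. Two solutions driven by the same noise then satisfy $|y-y'|\le e^{-ct}|y(0)-y'(0)|$. The generator $[\dot Q,Q]$ is antisymmetric and smooth in $(y,E)$, so
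$$
\|F(t)-F'(t)\|\le\|F(0)-F'(0)\|+C|y(0)-y'(0)|\qquad(t\ge0). \tag{5.1}
$$

Let $F_*=(e_{L+1},\dots,e_n)$. The claim is unchanged under $F\mapsto FU$ with $U$ orthogonal, so we may assume $\det(F_*^\top F)>0$. At grid times, $(P,F)$ is then a Markov chain on a compact space.

**Holonomy.** Call a state *reachable* from $z$ if it is a limit of states obtained from $z$ by finitely many draws in $\operatorname{supp}\nu$. By continuity, this relation is transitive, and every neighborhood of a reachable state is visited with positive probability. The relation also commutes with $F\mapsto FU$.

Let $z_*=(P_*,F_*)$. The set $G$ of those $U\in SO(n-L)$ for which $(P_*,F_*U)$ is reachable from $z_*$ is a closed subsemigroup of a compact group. It is therefore a subgroup. We show that $G=SO(n-L)$.

Fix $L<i<j$. Starting from $z_*$, apply $\beta(e_1e_i^\top+e_ie_1^\top)$ for one period, then $\beta(e_1e_j^\top+e_je_1^\top)$ for one period, and then zero. Only the block on $\operatorname{span}(e_1,e_i,e_j)$ moves, and this block has rank one. Its leading eigenvector solves $\dot u=p_1^{q/2}(I-uu^\top)Mu$. Hence
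$$
u=e_1+\beta(w_ie_i+w_je_j)+O(\beta^2e^{-ct}),\qquad\dot w_l=\lambda_1^{1-2/N}\big(\mathbf 1_l-(\lambda_1-\lambda_l)w_l\big),
$$
with the same error for $\dot u$. Here $w_l(0)=0$, and $\mathbf 1_l$ is the indicator of the pulse involving $e_l$.

As in Lemma 4.3, parallel transport around this loop rotates the $(e_i,e_j)$-plane by the enclosed signed area. Up to sign, the area is
$$
\beta^2\int_0^\infty w_j\dot w_i\,dt+O(\beta^3).
$$
The integral is negative, because $w_j=0$ before time $\Delta$ and $w_j>0>\dot w_i$ afterwards. As $\beta$ varies, the angle covers an interval. Thus $G$ contains all rotations of all coordinate planes, and $G=SO(n-L)$.

From any state, zero noise leads to some $(P_*,F_*U)$, since $y$ and $\dot F$ decay exponentially. It follows that $z_*$ is reachable from every state.

**Ergodicity.** Let $\mathcal P$ be the transition operator, and let $\varphi$ be Lipschitz. By contraction and (5.1), the functions $\varphi_m=m^{-1}\sum_{k<m}\mathcal P^k\varphi$ are equicontinuous. Any uniform limit point $\bar\varphi$ satisfies $\mathcal P\bar\varphi=\bar\varphi$. Its sets of maximizers and of minimizers are closed under reachability, so both contain $z_*$. Thus $\bar\varphi$ is constant. It follows that the invariant law $\mu$ is unique and that $\varphi_m\to\mu(\varphi)$ uniformly.

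For each $m$, we can write $\varphi-\varphi_m=f-\mathcal Pf$ with $f$ bounded. The sum of this function along the chain is a martingale with bounded increments plus a bounded term. Hence the time averages of $\varphi$ converge to $\mu(\varphi)$ in $L^1$, uniformly in the initial state.

Apply this to the entries of
$$
\varphi(z)=\mathbb E_z\,\frac1\Delta\int_0^\Delta F^\top MF\,dt.
$$
The realized averages over single periods differ from $\varphi$ by bounded martingale differences. The time average of $F^\top MF$ therefore converges to $\mu(\varphi)$ in the same sense.

By uniqueness, $\mu$ is invariant under $F\mapsto FU$ for $U\in SO(n-L)$. So $\mu(\varphi)$ is a symmetric matrix that commutes with $SO(n-L)$, and it equals $b_LI$ for some $b_L$. Finally, by Lemma 3.3,
$$
\operatorname{tr}(F^\top MF)=(n-L)\bar\lambda_L+\delta_L+\operatorname{tr}(QE)=(n-L)\bar\lambda_L+O(\epsilon+e^{-ct}).
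$$
This gives the bound on $b_L$. ∎

After averaging, an emerging eigenvector need not point near $e_{L+1}$. The next lemma shows that it nevertheless has a fixed chance of settling there.

**Lemma 5.2.** *Let $1\le L<R$ and $K>0$. There are $K',H',p_0>0$, independent of $\alpha$, with the following property. If at a grid time $P\in\mathcal T_L$, $x_{L+1}\le K$ and $x_{L+2}\ge K'$, then the flow enters $\mathcal T_{L+1}$ within time $H'$ with conditional probability at least $p_0$.*

*Proof.* First let $P\in\mathcal T_L$ have rank exactly $L+1$, and let $\Pi$ be the projection onto its range. Hold the target at $M=U\widehat WU^\top$, where $U$ is orthogonal and close enough to $I$ that $M-\widehat W\in\operatorname{supp}\nu$. By (3.2),
$$
\frac d{dt}\operatorname{tr}(\Pi M)=2\sum_{i\le L+1<j}p_i^{q/2}M_{ij}^2\ge\frac{\|[\Pi,M]\|_F^2}{qx_{L+1}}.
$$
The clock $x_{L+1}$ grows at most linearly, so $\int^\infty dt/x_{L+1}=\infty$. Since $\Pi$ is Lipschitz in time, it has a limit point $\Pi_\infty$ along grid times that commutes with $M$. Thus $\operatorname{tr}(\Pi M)$ increases to a sum of $L+1$ of the eigenvalues $\lambda_i$.

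Suppose this sum is not the largest one. Then some eigenvector of $M$ in $\operatorname{ran}\Pi_\infty$ has a smaller eigenvalue than one in $\ker\Pi_\infty$. An arbitrarily small rotation of $M$ in their plane increases $\operatorname{tr}(\Pi_\infty M)$. Switching to this rotated target, at a grid time when $\Pi$ is close enough to $\Pi_\infty$, produces a strictly larger limit.

There are finitely many possible limits. After finitely many switches, we therefore have $\Pi\to U\widehat\Pi_{L+1}U^\top$, with $U$ as close to $I$ as we wish. By Lemma 3.3, (3.5) and (3.1), eventually $\delta_k<\kappa/2$ and $|s_k-\lambda_k|<2\kappa$ for all $k\le L+1$.

So finitely many admissible draws lead into the interior of $\mathcal T_{L+1}$, relative to the semidefinite cone. By continuity, the same holds for nearby draws and for nearby initial matrices of any rank. The set
$$
\{P\in\mathcal T_L:\operatorname{rank}P\le L+1,\ s_{L+1}\ge h(K)\}
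$$
is compact, so we obtain uniform $H'$ and $p_0$ on a neighborhood of it. For large $K'$, this neighborhood contains all matrices in the statement. ∎

### 5.3 The New Endpoints

**Theorem 5.3.** *Under the noise model of Section 5.1, let $b_L=\bar\lambda_L+O(\epsilon)$ be as in Lemma 5.1. Define*
$$
\theta_1=\frac1{\lambda_1},\qquad\theta_{L+1}=\theta_L+\frac{\lambda_L-\lambda_{L+1}}{\lambda_1b_L}\qquad(1\le L<R).
$$
*As $\alpha\to0$, we have $\tau_L/T\to\theta_L$ in probability for every $L\le R$. Moreover, for $L<R$ and every $\zeta>0$, with probability tending to one,*
$$
\|W(t)-\widehat W_L\|\le C\epsilon\qquad\text{for all }t\in[(\theta_L+\zeta)T,(\theta_{L+1}-\zeta)T].
$$

*Proof.* Let $\bar x_j$ be the continuous function with $\bar x_j(0)=1$ that has slope $-\lambda_j$ on $[0,\theta_1]$, slope $-b_k$ on $[\theta_k,\theta_{k+1}]$, and slope zero after $\theta_R$. Then
$$
\bar x_j(\theta_L)=(\lambda_L-\lambda_j)/\lambda_1.
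$$
In particular, the first zero of $\bar x_L$ is $\theta_L$.

Let $S_L$ be the first grid time at which $P\in\mathcal T_L$. We prove by induction on $L$ that, in probability,
$$
S_L/T\to\theta_L,\qquad\sup_{t\le S_L}\big|x_j(t)/T-\bar x_j(t/T)\big|\to0\quad(j\ge L). \tag{5.2}
$$
The theorem then follows from $\tau_L\le S_L$, the identity $s_j=h(x_j)$, and Lemma 3.3.

**The first mode.** The rescaled matrix $\widetilde P(\theta)=\alpha^{-2}P(T\theta)$ solves
$$
q\widetilde P'=M\widetilde P^{N/2}+\widetilde P^{N/2}M-2\alpha^N\widetilde P^N,\qquad\widetilde P(0)=I .
$$
By the law of large numbers, $\int_0^\theta E(T\theta')\,d\theta'\to0$ locally uniformly, almost surely. Fix a small $\zeta>0$. Integration by parts in the terms containing $E$, followed by Grönwall's inequality, gives $\widetilde P\to(I-\theta\widehat W)^{-2/q}$ uniformly on $[0,(1-\zeta)/\lambda_1]$. Equivalently, $X(T\theta)/T\to I-\theta\widehat W$ there.

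At $t_1=(1-\zeta)T/\lambda_1$, we thus have $x_1=(\zeta+o(1))T$, $x_2\ge cT$ and $\delta_1=o(1)$. During the next $3\zeta T/\lambda_1$ units of time, (3.3) keeps $x_2\ge\max(2x_1,cT)$. So $c\le x_1g_{1j}\le C$ by (3.4), and Lemma 3.2 gives
$$
x_1\dot\delta_1\le-c\delta_1+C\epsilon^2 .
$$
Hence $\delta_1\le\kappa$ and $|M_{11}-\lambda_1|\le2\kappa$ throughout this period. The scalar comparison in the proof of Theorem 4.2 yields $t_1\le S_1\le t_1+3\zeta T/\lambda_1$. Since the clocks are Lipschitz and $\zeta$ is arbitrary, (5.2) holds for $L=1$.

**One block of time.** Assume (5.2) for some $L<R$. Fix a small $\zeta>0$ and work on the event $S_L<\infty$. Choose a multiple $H\ge1$ of $\Delta$ for which the expectation in Lemma 5.1 is at most $\zeta$. Divide the time after $S_L$ into blocks of length $H$. Call a block *good* if $x_{L+1}\ge K$ at its start, and *bad* otherwise.

At the start of a good block, set all but the top $L$ eigenvalues of $P$ to zero. This changes $P$ by $O(K^{-2/q})$ and gives a rank-$L$ element of $\mathcal T_L$. Run both solutions with the same noise and the same initial frame. The generator $[\dot Q,Q]$ is a continuous function of $(P,E)$ on the compact set $\mathcal T_L\times\{\|E\|\le\epsilon\}$. By Grönwall's inequality, the two frames therefore become uniformly close on the block as $K\to\infty$.

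For $K$ large enough in terms of $H$ and $\zeta$, Lemmas 3.4 and 5.1 and Weyl's inequality now give
$$
\mathbb E\Big[\max_{j>L}|x_j(t+H)-x_j(t)+b_LH|\ \Big|\ \text{draws before }t\Big]\le2\zeta H \tag{5.3}
$$
for every good block $[t,t+H]$. On any block, the maximum is at most $CH$.

**Summing the blocks.** Take $K',H',p_0$ from Lemma 5.2. Let $S$ be the first block endpoint at which one of the following holds:

1. $P\in\mathcal T_{L+1}$;
2. $x_{L+2}<K'$;
3. $t\ge S_L+(\theta_{L+1}-\theta_L+1)T$.

From the start of any bad block before $S$, the time $S$ occurs within $H'+H$ with conditional probability at least $p_0$. The expected number of bad blocks before $S$ is thus at most $(H'/H+2)/p_0$, independently of $T$. Summing (5.3) gives
$$
\mathbb E\sup_{S_L\le t\le S}\,\max_{j>L}|x_j(t)-x_j(S_L)+b_L(t-S_L)|\le C\zeta T+o(T).
$$
By Markov's inequality and the induction hypothesis, with probability at least $1-C\sqrt\zeta-o(1)$,
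$$
\Big|\frac{x_j(t)}T-\frac{\lambda_L-\lambda_j}{\lambda_1}+b_L\Big(\frac tT-\theta_L\Big)\Big|\le2\sqrt\zeta\qquad(j>L,\ S_L\le t\le S). \tag{5.4}
$$

On this event, $x_{L+2}-x_{L+1}\ge cT$, which excludes the second stopping condition. Positivity of $x_{L+1}$ excludes the third. Hence $|S-S_{L+1}|\le H$ and $x_{L+1}(S)\le C$. Then (5.4) gives $S_{L+1}/T=\theta_{L+1}+O(\sqrt\zeta)$. Letting $\zeta\to0$ proves (5.2) for $L+1$. ∎

## 6. Illustration

We evaluate our formulas for the dimension and leading eigenvalues used in [7]. These are $n=20$ and $(\lambda_1,\lambda_2,\lambda_3)=(10,5,1)$, and we set the other eigenvalues to zero. Then $\bar\lambda_1=6/19$ and $\bar\lambda_2=1/18$. For every $N\ge3$, letting $\alpha\to0$ and then $\epsilon\to0$ gives the following intervals, in units of $T$. The values are computed limits, not simulation results.

| Perturbation | Rank-1 interval | Rank-2 interval |
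|---|---|---|
| none, or drawn once | $[0.1,\ 0.2]$ | $[0.2,\ 1]$ |
| resampled | $[0.1,\ 1.68]$ | $[1.68,\ 8.88]$ |

The two rank-2 intervals are disjoint. Any stopping time chosen inside the noiseless rank-2 interval returns, under resampled noise, a matrix of effective rank close to $1$ rather than $1.5$.

## 7. Conclusion

At depth two, the low-rank intervals tolerate small perturbations whether or not these vary in time. At every larger depth, time dependence reduces the stability radius of the intervals beyond the first to the exact order $\alpha^{(N-2)/2}$. A smaller initialization thus makes these intervals longer but less robust. Resampled noise preserves the sequence of low-rank approximations and replaces its timing by the law of Theorem 5.3.

Three questions remain open: the optimal constant in the stability radius, the crossover between the noiseless and averaged endpoints when the noise shrinks with $\alpha$, and the behavior at fixed step size, where discretization also breaks balancedness.
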